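\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\FF}{\mathrm{FF}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\AF}{\mathrm{AF}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\PoC}{\mathrm{PoC}}

\begin{document}

\title{Open-end bin packing and other ordered variants:\\ one exact analysis for greedy algorithms and clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all variants of bin packing in which a valid bin stays valid when an item is removed or replaced by a smaller one. These ordered variants include classic and cardinality constrained bin packing and the open-end problems Max-OEBP and Min-OEBP, with any bound $\beta$ on the sizes. Call a set blocked if it cannot receive a copy of its smallest item. For every ordered variant and every input, the worst-order costs of First Fit (FF) and Best Fit (BF) are within one bin of the maximum number of disjoint blocked subsets. The two algorithms are therefore equivalent under relative worst-order analysis, which settles a question of Boyar, Favrholdt and Larsen.

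We then prove a min-max theorem for all ordered variants. It covers the asymptotic ratios of FF, BF, the worst Any Fit algorithm (AF) and Next Fit (NF), and the price of clustering (PoC) for clusters that need at least two bins. Each of these equals the best bound given by a single weight function that satisfies one linear condition on every invalid set. It follows that $R_\FF=R_\BF\le R_\AF\le R_\NF\le R_\PoC\le 2R_\FF$. For Min-OEBP we show that the last inequality is an equality for every $\beta$, and that all these ratios can be computed to any precision for every rational $\beta$. We also obtain exact ratios of greedy algorithms for two infinite families of values of $\beta$.
\end{abstract}

\section{Introduction}

In {\it open-end bin packing} (OEBP), items have sizes in $(0,1]$, and one item of each bin is not counted against the capacity. A bin is valid for Max-OEBP if its total size without its largest item is below $1$. It is valid for Min-OEBP if its total size without its smallest item is below $1$. Epstein \cite{E21} analyzed greedy algorithms and the price of clustering for these problems, including the parametric case, where sizes are at most $\beta$. Her tight bounds come from weight functions and bad inputs designed separately for each measure. She observed that Min-OEBP with a general $\beta$ appears to be hard, and she proposed to analyze further variants in the same way. We carry out such an analysis for a whole class of variants at once.

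\medskip\noindent{\bf Ordered variants.}
Throughout, a {\it set} of items is a finite multiset of sizes taken from a fixed $X\subseteq(0,1]$. A variant of bin packing declares some sets {\it valid}, including the empty set and all singletons. The goal is to partition the input into as few valid sets as possible. The variant is {\it ordered} if a valid set stays valid when an item is deleted, or replaced by a smaller size from $X$. Equivalently, an invalid set stays invalid when items are added or enlarged. We always assume that some set is invalid.

This is the ordered replacement property of Eisenbrand et al.\ \cite{EKRS}, who studied it for offline approximation. Sizes are used only for comparisons, so validity need not be expressed by a sum. Classic bin packing, cardinality constrained bin packing, Max-OEBP and Min-OEBP are ordered, and $X=(0,\beta]$ gives their parametric cases. The word refers to the order of sizes. Versions of OEBP in which validity depends on the order of arrival are not included.

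\medskip\noindent{\bf Greedy algorithms.}
An item {\it fits} in a bin if adding it keeps the bin valid. Next Fit (NF) uses the most recent bin if the item fits there, and otherwise it opens a bin. An Any Fit (AF) algorithm opens a bin only if the item fits in no existing bin. Among the bins where the item fits, First Fit (FF) takes the oldest and Last Fit (LF) takes the newest.

The {\it room} of a bin is the set of sizes in $X$ that fit in it. A room is closed downwards, so any two rooms are comparable by inclusion. One bin is {\it fuller} than another if its room is strictly smaller. Best Fit (BF) takes a bin of minimal room among those where the item fits, breaking ties arbitrarily. For classic and cardinality constrained bin packing, the usual choice of a bin of maximum load is of this form.

\medskip\noindent{\bf Measures.}
The optimal cost for a set $I$ is $\OPT(I)$. The asymptotic ratio $R_\ALG$ of an algorithm is the infimum of the values $R$ such that its cost is always at most $R\cdot\OPT+C$, for some constant $C$. It may be infinite. We let $R_\AF$ be the supremum of the ratios of all AF algorithms. The {\it worst-order cost} $\ALG_W(I)$ is the maximum cost of the algorithm over all orderings of $I$. Relative worst-order analysis \cite{BF07,BFL} compares algorithms by these costs, for each set $I$ separately.

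For the {\it price of clustering} \cite{AESV,E21}, the input $I$ is partitioned into clusters $I_1,\dots,I_\ell$ that may not share bins, where $\OPT(I_j)\ge2$ for all $j$. The price $R_\PoC$ is the supremum of $\sum_j\OPT(I_j)/\OPT(I)$.

\medskip\noindent{\bf Literature review.}
For classic bin packing, the ratio is $1.7$ for FF and BF \cite{JDUGG}, and it is $2$ for NF and for the worst AF algorithms \cite{J74}. The price of clustering is $2$ \cite{AESV}. The absolute ratios of FF and BF are also $1.7$ \cite{DS13,DS14}. With cardinality constraints, the ratio of FF was found by D\'osa and Epstein \cite{DE18}, and further measures are treated in \cite{E21b}. For Max-OEBP, the ratios of NF, AF and FF and the price of clustering are known for all $\beta$ \cite{E21}. For Min-OEBP, Lin, Yang and Xu \cite{LYX} analyzed greedy algorithms when $1/\beta$ is an integer, and the price of clustering is known for some additional values of $\beta$ \cite{E21}.

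Weight functions go back to the first analyses of FF \cite{JDUGG}. There, and in \cite{E21}, the weight missing from one bin is recovered from later bins by a telescoping sum. Our Lemma~\ref{exchange} is a version of this idea that moves items and uses no weights. The bad inputs for FF in \cite{E21} consist of bins that are blocked in our sense. We show that such inputs are always the worst ones, up to one bin.

For classic bin packing, $\FF_W(I)$ is the optimum of the maximum resource bin packing problem \cite{MRBP}. On a fixed list, each of FF and BF can beat the other by a constant factor \cite{CGJ}. The survey \cite[Section 7]{BFL} asks whether BF is better than FF under relative worst-order analysis. The inequality $\FF_W\le\BF_W$ is easy (see \cite{BF07}), so what has to be decided is whether BF is strictly worse or the two are equivalent.

\medskip\noindent{\bf Notation.}
We write $B+x$ and $B-x$ for adding and removing one item of size $x$. The smallest and largest sizes in $B$ are $\min(B)$ and $\max(B)$. A {\it weight function} is a map $w:X\to[0,\infty)$, and $w(B)$ is the total weight of $B$. We let $\|w\|$ be the supremum of $w(B)$ over valid sets, so $w(I)\le\|w\|\cdot\OPT(I)$.

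\medskip\noindent{\bf Structure of the paper and results.}
Section~\ref{greedy} determines the worst-order costs of FF, BF and LF up to one bin, for every ordered variant and every input. In particular, $\FF_W\le\BF_W\le\FF_W+1$.

Section~\ref{weights} proves the min-max theorem. In every ordered variant, each measure below equals the minimum of $\|w\|$ over the weight functions that satisfy its condition for all invalid sets $S=\{s_1\ge s_2\ge\dots\ge s_n\}$.
\begin{equation}\label{table}
\begin{array}{ll}
R_\FF\mbox{ and }R_\BF:\qquad & w(S)-w(s_n)\ge1,\\[2pt]
R_\AF: & w(S)-w(s_2)\ge1,\\[2pt]
R_\NF: & w(S)-\frac12w(s_1)-\frac12w(s_2)\ge1,\\[2pt]
R_\PoC: & \frac12w(S)\ge1.
\end{array}
\end{equation}
Thus one weight function always suffices for a tight bound, and checking it does not involve the execution of an algorithm. We deduce that the measures are within a factor of $2$ of each other. They can be computed to any precision when bins hold boundedly many items and validity is given by polynomial inequalities.

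Section~\ref{mino} applies the theorem to Min-OEBP. We show that $R_\PoC=2R_\FF$ for every $\beta$, find exact ratios for two infinite families of values of $\beta$, and prove computability for every rational $\beta$. We do not give a closed formula for all $\beta$, and our procedures for computing ratios are not efficient.

\section{Greedy algorithms for ordered variants}\label{greedy}

Fix an ordered variant. A non-empty set $B$ is {\it blocked} if $B+\min(B)$ is invalid, and it is {\it weakly blocked} if $B+\max(B)$ is invalid. The set $B$ itself may be valid or invalid. Every blocked set is weakly blocked. Let $\nu(I)$ and $\nu'(I)$ be the maximum numbers of disjoint blocked and weakly blocked subsets of $I$, respectively.

\begin{lemma}\label{basic}
If $S=\{s_1\ge\dots\ge s_n\}$ is invalid, then $S-s_n$ is blocked and $S-s_2$ is weakly blocked. Every (weakly) blocked set has a valid (weakly) blocked subset.
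\end{lemma}
\begin{proof}
Singletons are valid, so $n\ge2$. In both parts of the first claim, the item that the definition adds is at least as large as the removed one, so the result is invalid. For the second claim, delete a smallest item as long as the set is invalid. By the first claim, each deletion leaves a blocked set.
\end{proof}

The lower bounds are obtained by presenting such sets in a suitable order.

\begin{lemma}\label{lowerW}
Every AF algorithm satisfies $\ALG_W(I)\ge\nu(I)$. Moreover, $\LF_W(I)\ge\nu'(I)$.
\end{lemma}
\begin{proof}
Take $\nu(I)$ disjoint valid blocked sets. Present them one after another, by non-decreasing smallest item, and then present the remaining items. An item of one set is at least as large as the smallest item of each earlier set, so it does not fit with an earlier set. By induction, every AF algorithm opens one bin for each set and packs the whole set there.

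For LF, take $\nu'(I)$ disjoint valid weakly blocked sets. Present them by non-decreasing largest item, starting each set with its largest item. This item opens a new bin, and LF adds the rest of the set to that bin.
\end{proof}

The bins of a general output need not be blocked, but they can be made so by moving at most one item from each bin.

\begin{lemma}\label{exchange}
Let $e$ be one of the functions $\min$ and $\max$. Let $B_1,\dots,B_A$ be disjoint non-empty sets such that $B_j+e(B_i)$ is invalid whenever $j<i$. Then their union contains $A-1$ disjoint non-empty sets $B$ for which $B+e(B)$ is invalid.
\end{lemma}
\begin{proof}
Call $j$ a {\it record} if $e(B_j)<e(B_i)$ for all $i>j$. In particular, $A$ is a record. If $j$ is not a record, then $e(B_i)\le e(B_j)$ for some $i>j$. Hence $B_j+e(B_j)$ is invalid, and we keep $B_j$.

Let $j<A$ be a record and let $i$ be the next record. Set $B'_j=B_j-e(B_j)+e(B_i)$, where the new item is taken from $B_i$. An item was replaced by a larger one, so $e(B'_j)\ge e(B_j)$. The set $B'_j+e(B_j)=B_j+e(B_i)$ is invalid, and therefore so is $B'_j+e(B'_j)$.

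Discard what remains of $B_A$. Every moved item has left its original set, so the resulting $A-1$ sets are disjoint.
\end{proof}

Call an AF algorithm {\it cautious} if it never adds an item to a bin when the item also fits in a bin that is both older and fuller. Both FF and BF are cautious.

\begin{lemma}\label{upperW}
On every ordering of $I$, an AF algorithm uses at most $\nu'(I)+1$ bins, and a cautious algorithm uses at most $\nu(I)+1$ bins.
\end{lemma}
\begin{proof}
Rooms only shrink during an execution. In an AF packing, the first item of a bin fits in no older bin, and so neither does its largest item. The first claim follows from Lemma~\ref{exchange} with $e=\max$.

For a cautious algorithm, call a bin {\it free} if its contents are never blocked during the execution. We claim that no item of a free bin $B$ fits, on arrival, in an older bin. This holds for the first item by the AF property. Consider a later item $x$, and let $y$ be the smallest item in $B$ just before $x$ arrives. Since $B$ is not blocked, $y$ belongs to its room. By induction, $y$ belongs to the room of no older bin. As rooms are comparable, every older bin is fuller than $B$. The algorithm is cautious and it chose $B$, so $x$ fits in none of these bins. This proves the claim.

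The final contents of the free bins thus satisfy the assumption of Lemma~\ref{exchange} with $e=\min$. If there are $A\ge1$ free bins, their items contain $A-1$ disjoint blocked sets. Each of the other bins contains a blocked set by definition.
\end{proof}

Together, these bounds describe the worst orders.

\begin{theorem}\label{worst}
For every ordered variant and every set $I$,
\[
\nu(I)\le\FF_W(I)\le\BF_W(I)\le\nu(I)+1
\qquad\mbox{and}\qquad
\nu'(I)\le\LF_W(I)\le\nu'(I)+1 .
\]
The first chain also holds with any cautious algorithm in place of BF. In particular, FF and BF are equivalent under relative worst-order analysis, and $R_\FF=R_\BF$.
\end{theorem}
\begin{proof}
Only $\FF_W\le\BF_W$ remains. If the bins of an FF packing are presented one after another, then every AF algorithm reproduces this packing.
\end{proof}

The ratios of FF found in \cite{DE18} for cardinality constraints, and in \cite{E21} for Max-OEBP with any $\beta$, are therefore also the exact ratios of BF.

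For classic bin packing, Johnson \cite{J74} proved the ratio $1.7$ for a wide class of algorithms. It contains Almost Worst Fit, which tries the second emptiest bin, then the emptiest bin, and then opens a bin. Theorem~\ref{worst} does not extend to this class.

\begin{proposition}
For classic bin packing and every $N$, there is a set $I$ with $\BF_W(I)\le1.96N+1$ on which Almost Worst Fit has worst-order cost at least $2N$.
\end{proposition}
\begin{proof}
Repeat the following round $N$ times: three items of size $0.2$, one of size $0.41$, twenty-one of size $0.01$, and one of size $0.41$. In each round the algorithm opens two bins, whose final loads are $0.81$ and $0.82$.

Give the sizes $0.41$, $0.2$ and $0.01$ the weights $0.5$, $0.25$ and $0.01$. A blocked set containing an item of size $0.01$ has total size at least $1$, and thus weight at least $1$. A set without such items and of weight below $1$ is contained in $\{0.41,0.2\}$ or in $\{0.2,0.2,0.2\}$, and it is not blocked. A round has weight $1.96$, so $\nu(I)\le1.96N$.
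\end{proof}

\section{Approximation ratios and the price of clustering}\label{weights}

Let $M$ be one of $\FF$, $\AF$, $\NF$ and $\PoC$, and let $\varphi_M(w,S)$ be the left-hand side of its condition in (\ref{table}). Thus $\varphi_M(w,S)=\sum_i c_iw(s_i)$, where the {\it coefficient} $c_i\in\{0,\frac12,1\}$ depends only on $M$, $i$ and $n$. A weight function is {\it $M$-admissible} if $\varphi_M(w,S)\ge1$ for every invalid $S$. The constant function $1$ is admissible for all four measures.

\subsection{The min-max theorem}

\begin{lemma}\label{mono}
If $w$ is $M$-admissible, then so is the non-decreasing function $w'(x)=\inf\{w(y):y\in X,\ y\ge x\}$, and $\|w'\|\le\|w\|$.
\end{lemma}
\begin{proof}
Clearly $w'\le w$. Let $S=\{s_1\ge\dots\ge s_n\}$ be invalid and let $\eps>0$. Choose a finite $Y\subseteq X$ that contains, for each $i$, a size $y\ge s_i$ with $w(y)\le w'(s_i)+\eps$. Let $y_i$ be the largest minimizer of $w$ on $\{y\in Y:y\ge s_i\}$. Then $y_1\ge\dots\ge y_n$, and the set $S'=\{y_1,\dots,y_n\}$ is invalid. Hence $\varphi_M(w',S)\ge\varphi_M(w,S')-n\eps\ge1-n\eps$, and we let $\eps$ tend to $0$.
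\end{proof}

\begin{lemma}\label{upper}
If $w$ is $M$-admissible, then $R_M\le\|w\|$. More precisely, for $M=\FF,\AF,\NF$, respectively, every cautious algorithm, every AF algorithm, and NF use at most $w(I)+1$ bins. For $M=\PoC$, packing each cluster by any AF algorithm uses at most $w(I)$ bins in total.
\end{lemma}
\begin{proof}
For $M=\FF$ and a blocked set $B$ we have $w(B)=\varphi_\FF(w,B+\min(B))\ge1$, so $\nu(I)\le w(I)$. For $M=\AF$ and a weakly blocked set $B$ we have $w(B)=\varphi_\AF(w,B+\max(B))\ge1$, so $\nu'(I)\le w(I)$. In both cases Lemma~\ref{upperW} applies.

For $M=\NF$ we may assume by Lemma~\ref{mono} that $w$ is non-decreasing. Let $B_1,\dots,B_A$ be the bins, and let $f_j$ be the first item of $B_j$. For $j<A$ the set $B_j+f_{j+1}$ is invalid, and its two largest items weigh at least $w(f_j)+w(f_{j+1})$. Therefore
\[
w(B_j)\ge1+\tfrac12w(f_j)-\tfrac12w(f_{j+1}).
\]
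Summing over $j<A$ and adding $w(B_A)\ge w(f_A)$ gives $w(I)\ge A-1$.

For $M=\PoC$, suppose that an AF algorithm uses $A\ge2$ bins for a cluster. The union of any two of these bins is invalid, so it has weight at least $2$. By averaging over all pairs, the cluster has weight at least $A$.
\end{proof}

We turn to lower bounds. Consider a list $S_1,\dots,S_N$ of invalid sets in which every set occurs an even number of times. Its {\it instance} is the set $I$ in which the multiplicity of a size is the sum of the coefficients of all its occurrences in the list. This sum is an integer. An {\it $M$-certificate} is such a list together with an integer $P\ge\OPT(I)$, and its {\it value} is $N/P$. Repeating the list $m$ times and replacing $P$ by $mP$ gives a certificate of the same value.

\begin{lemma}\label{lower}
The value of an $M$-certificate is at most $R_M$.
\end{lemma}
\begin{proof}
For $M=\FF$ and $M=\AF$, Lemma~\ref{basic} shows that $I$ is a union of $N$ disjoint blocked or weakly blocked sets, respectively. By Lemma~\ref{lowerW}, FF or LF uses at least $N$ bins on some ordering.

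For $M=\NF$, suppose that $S=\{s_1,s_2\}\cup Z$ occurs $a$ times, where $s_1,s_2$ are its two largest items. Present its share of $I$ as $a/2$ repetitions of the sequence $s_1,Z,s_2,Z$. This yields $a-1$ segments of the form $s_1,Z,s_2$ or $s_2,Z,s_1$, and consecutive segments share only an endpoint. Each segment is invalid, so NF opens a bin at one of its items other than the first. If the list has $q$ distinct sets, then NF uses at least $N-q$ bins.

For $M=\PoC$, a set that occurs $a$ times gives $a/2$ clusters, each of which needs at least two bins. The clusters need at least $N$ bins in total.

In every case $\OPT(I)\le P$. Repeating the list does not change $q$, so the bounds hold asymptotically.
\end{proof}

\begin{lemma}\label{dual}
Let $0<R<\infty$. If no $M$-admissible function satisfies $\|w\|\le R$, then some $M$-certificate has value above $R$.
\end{lemma}
\begin{proof}
Consider the constraints $\varphi_M(w,S)\ge1$ for invalid sets $S$, and $w(B)\le R$ for valid sets $B$. They define closed subsets of the compact space $[0,R]^X$, and these subsets have an empty intersection. Hence finitely many of them, given by families $\mathcal S$ and $\mathcal B$, already have an empty intersection. Let $Y$ be the set of sizes that occur in these families, and add all singletons of $Y$ to $\mathcal B$.

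The following finite linear program, in $\lambda$ and $w:Y\to[0,\infty)$, is feasible and has optimum above $R$:
\[
\min\{\lambda:\ w(B)\le\lambda\ \ (B\in\mathcal B),\quad \varphi_M(w,S)\ge1\ \ (S\in\mathcal S)\}.
\]
Let $c_S(x)$ be the sum of the coefficients of size $x$ in $S$, and let $m_B(x)$ be the multiplicity of $x$ in $B$. By duality, there are rational numbers $a_S,b_B\ge0$ with
\[
\sum_Sa_S>R\sum_Bb_B
\qquad\mbox{and}\qquad
\sum_Sa_Sc_S(x)\le\sum_Bb_Bm_B(x)\quad(x\in Y).
\]
Scale them to even integers, and list each $S$ exactly $a_S$ times. The instance of this list is contained in the union of $b_B$ copies of each $B$. We may thus take $P=\sum_Bb_B$.
\end{proof}

We have now obtained the main result.

\begin{theorem}\label{main}
For every ordered variant and every $M\in\{\FF,\AF,\NF,\PoC\}$,
\[
R_M=\min\{\|w\|: w\mbox{ is $M$-admissible}\}=\sup\{\mbox{values of $M$-certificates}\}.
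\]
For the three algorithmic measures, a finite ratio holds with additive constant $1$. Moreover,
\[
R_\FF=R_\BF\le R_\AF=R_\LF\le R_\NF\le R_\PoC\le2R_\FF .
\]
\end{theorem}
\begin{proof}
Since some set is invalid, optimal costs are unbounded, and $R_M\ge1$. By Lemma~\ref{upper}, every admissible $w$ has $\|w\|\ge R_M$. If $R_M$ is finite, then no certificate has value above $R_M$ by Lemma~\ref{lower}, so Lemma~\ref{dual} gives an admissible $w$ with $\|w\|\le R_M$. This proves the first equality, and Lemma~\ref{upper} gives the additive constant. For $0<R<R_M$, Lemma~\ref{dual} gives a certificate of value above $R$, which proves the second equality.

The equalities in the chain follow from Theorem~\ref{worst} and Lemma~\ref{upperW}. For a non-decreasing $w$ and an invalid $S$,
\[
\varphi_\FF(w,S)\ge\varphi_\AF(w,S)\ge\varphi_\NF(w,S)\ge\varphi_\PoC(w,S)\ge\tfrac12\varphi_\FF(w,S).
\]
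Together with Lemma~\ref{mono}, this gives the inequalities.
\end{proof}

It was observed in \cite{E21} that packing clusters greedily often gives tight bounds. By Lemma~\ref{upper} and Theorem~\ref{main} this is always so for $R_\PoC$, with any AF algorithm and any order of the items.

The bound $R_\PoC\le2R_\FF$ has analogues for larger clusters and for bounded space. Next-$k$-Fit \cite{J74} runs FF on the $k$ most recent bins only.

\begin{proposition}
For every ordered variant and every $k\ge2$, the ratio of Next-$k$-Fit is at most $\frac{k}{k-1}R_\FF$. The same bound holds for the price of clustering when every cluster needs at least $k$ bins.
\end{proposition}
\begin{proof}
An optimal $\FF$-admissible function shows that $\nu(I)\le R_\FF\cdot\OPT(I)$.

Split the $A$ bins of Next-$k$-Fit into groups of $k$ consecutive bins, where the last group may be smaller. Take the contents of a group at the last moment when its first bin is open. They satisfy the assumption of Lemma~\ref{exchange} with $e=\min$. Thus $\nu(I)\ge A-\lceil A/k\rceil\ge\frac{k-1}{k}(A-1)$.

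For a cluster, Lemma~\ref{upperW} gives $\nu(I_j)\ge\OPT(I_j)-1\ge\frac{k-1}{k}\OPT(I_j)$, and $\sum_j\nu(I_j)\le\nu(I)$.
\end{proof}

\subsection{Computing the ratios}

Rounding sizes can change the output of a greedy algorithm completely. Certificates behave better, because an invalid set stays invalid when its sizes are rounded up. We can therefore apply linear grouping \cite{FL81} to them. For $Y\subseteq X$, let $R_M(Y)$ be the measure for the variant restricted to sizes in $Y$. Clearly $R_M(Y)\le R_M$.

\begin{lemma}\label{few}
Suppose that the valid sets of an ordered variant have at most $d$ items. For every positive integer $n$, the supremum of $R_M(Y)$ over $|Y|\le dn+1$ is at least $\frac{n}{n+1}R_M$.
\end{lemma}
\begin{proof}
Take any certificate, and repeat its list so that $g=P/n$ is an integer. Its instance has at most $dP$ items $x_1\ge x_2\ge\cdots$. Let $Y$ consist of $x_1,x_{1+g},x_{1+2g},\dots$ and the largest size that occurs in the list, so that $|Y|\le dn+1$.

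Round every size in the list up to the nearest element of $Y$. The sets stay invalid and the order within each set is preserved. Hence the new instance is obtained by rounding the old one. For $i>g$, the rounded $x_i$ is at most $x_{i-g}$ and can take its place in a packing. With a separate bin for each of the first $g$ items, $P+g$ bins suffice. We get a certificate over $Y$ of value $\frac{n}{n+1}\cdot\frac NP$, and the claim follows from Theorem~\ref{main}.
\end{proof}

\begin{theorem}\label{compute}
Consider an ordered variant with at most $d$ items per bin. Suppose that $X$, and the valid sets of each cardinality, are given by Boolean combinations of polynomial inequalities with rational coefficients. From this description and a rational $\eps>0$, one can compute $R_\FF$, $R_\AF$, $R_\NF$ and $R_\PoC$ within $\eps$.
\end{theorem}
\begin{proof}
The constant weight $1$ gives $R_M\le d$. By Lemma~\ref{few} with $n\ge d/\eps$, it suffices to maximize $R_M(Y)$ over $Y=\{y_1<\dots<y_p\}$ with $p\le dn+1$.

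The value $R_M(Y)$ depends only on which multisets of at most $d$ indices give valid sets. There are finitely many possibilities. For each of them, we can decide whether some $Y\subseteq X$ realizes it, since the first-order theory of the reals is decidable \cite{T51}.

For a realized possibility, Theorem~\ref{main} expresses $R_M(Y)$ as a linear program with rational coefficients. Only invalid sets of at most $d+1$ items are needed, since deleting the smallest item of a larger set keeps it invalid and does not increase $\varphi_M$. The program is therefore finite.
\end{proof}

\section{The parametric case of Min-OEBP}\label{mino}

In this section $X=(0,\beta]$, and a non-empty set is valid if its total size without its smallest item is below $1$. A set is then blocked exactly when its total size is at least $1$. Thus $\nu(I)$ is the optimum of the bin covering problem for $I$, and this is the worst-order cost of FF and BF up to one bin. The function $w(x)=2x$ is $\PoC$-admissible, so all the measures lie in $[1,4]$. We allow real sizes. For rational $\beta$, rational sizes give the same ratios, as validity is defined by linear inequalities with rational coefficients.

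\begin{theorem}\label{twice}
For Min-OEBP and every $0<\beta\le1$ we have $R_\PoC=2R_\FF$.
\end{theorem}
\begin{proof}
Let $w$ be $\PoC$-admissible with $\|w\|=R_\PoC$. Since $n$ items of size $\frac1n\le\beta$ form a valid set, $w(\frac1n)\le\frac4n$. Let $S$ be invalid and let $B=S-\min(S)$, so that $B$ has total size at least $1$. For all large $n$ the set $B+\frac1n$ is invalid, and hence $w(B)\ge2-\frac4n$. It follows that $w/2$ is $\FF$-admissible, so $2R_\FF\le R_\PoC$. Theorem~\ref{main} gives the reverse inequality.
\end{proof}

In particular, the factor $2$ in Theorem~\ref{main} cannot be reduced. Epstein \cite{E21} proved that $R_\PoC=3$ for $\frac12\le\beta\le\frac45$, and that $R_\PoC=\frac{4(k+1)}{k+3}$ for $\beta=1-\frac1k$ and integers $k\ge5$. These values now determine ratios of greedy algorithms.

\begin{proposition}
For Min-OEBP with $\frac12\le\beta\le\frac45$ we have $R_\FF=R_\BF=\frac32$ and $R_\NF=3$. For $\beta=1-\frac1k$ with an integer $k\ge5$ we have $R_\FF=R_\BF=\frac{2(k+1)}{k+3}$ and $R_\NF=\frac{4(k+1)}{k+3}$.
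\end{proposition}
\begin{proof}
By Theorems~\ref{main} and~\ref{twice}, only the lower bounds for NF remain. Let $w$ be $\NF$-admissible with $\|w\|=R_\NF$. If $j$ copies of $x$ form a valid set, then $w(x)\le R_\NF/j$. Let $\eta>0$ tend to $0$. The invalid set $\{\frac12-\eta,\frac12-\eta,2\eta,2\eta\}$ gives $R_\NF/3\ge1$. The invalid set $\{1-\frac1k,\frac1k-\eta,\eta,\eta\}$ gives $\frac12(\frac12+\frac1{k+1})R_\NF\ge1$.
\end{proof}

To illustrate the difficulty of intermediate values of $\beta$, a lower bound of $\frac{33}{14}$ for $\beta=0.45$ is given in \cite{E21}. The case $k=10$ of the next theorem shows that this bound is tight, and our inputs generalize that example. Worst Fit is the AF algorithm that chooses a bin of minimum total size among those where the item fits.

\begin{theorem}
For Min-OEBP with $\frac37\le\beta<\frac12$ and $r=1-2\beta$,
\[
R_\AF\le R_\NF\le\frac{3(1+r)}{1+4r}.
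\]
If $r=\frac1k$ for an integer $k\ge7$, then the ratios of NF, LF and Worst Fit are all equal to $\frac{3(k+1)}{k+4}$.
\end{theorem}
\begin{proof}
For the lower bound, let $N\ge k$ and $\eta=\frac1{2N}$, and repeat the sequence $\beta,\frac1k-\eta,\eta,\eta$ for $N$ rounds. Since $2\beta+\frac1k=1$, an item of size $\beta$ does not fit with a complete round. Each of the three algorithms thus opens a bin in every round and packs the round there. Three items of size $\beta$ form a valid set. So do $k+1$ items of size $\frac1k-\eta$, and all $2N$ items of size $\eta$. Hence $\OPT\le\frac N3+\frac N{k+1}+3$, which gives the lower bound.

For the upper bound, let
\[
f(x)=\frac{x}{1+x},\qquad \theta=\beta-\frac13\ge\frac2{21},\qquad v(x)=\max\{f(x),x-\theta\},\qquad c=\frac13+f(r).
\]
We show that $\|v\|\le1$ and that $v/c$ is $\NF$-admissible. This suffices, because $\frac1c=\frac{3(1+r)}{1+4r}$.

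\smallskip\noindent{\it Valid sets.}
No item has weight above $\frac13$, so consider a valid set $B$ with at least four items. Its smallest size $z$ is below $\frac13$. Call an item $x$ {\it big} if $v(x)>f(x)$. In this case $\frac{x^2}{1+x}>\theta>\frac1{12}$, so $x>\frac13$. The number $j$ of big items in $B$ is thus at most $2$. Let $1-s$ be their total size.

The other items have total size below $s+z$, and each has weight at most $\frac1{1+z}$ times its size. Therefore
\[
v(B)\le1-s-j\theta+\frac{s+z}{1+z},
\]
and the right-hand side is non-decreasing in $z$. If $j=0$, then $s=1$ and $v(B)\le1$. If $j=2$, then $z<s<\frac13$, and
\[
v(B)\le1-2\theta+\frac{s(1-s)}{1+s}\le1-\frac4{21}+\frac16<1 .
\]
If $j=1$, then $z<\frac s2$ and $s\ge1-\beta>\frac12$, so
\[
v(B)\le1-\theta+\frac{s(1-s)}{2+s}\le1-\theta+\frac{\beta(1-\beta)}{3-\beta}\le1 .
\]
The last inequality is equivalent to $\beta\ge\frac37$.

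\smallskip\noindent{\it Invalid sets.}
Let $x,y$ be the two largest items of an invalid set $S$, let $Z$ be the rest, and let $u=2\beta-x-y\ge0$. The total size of $Z$ is at least $1-x-y=r+u$.

If $x+y<\frac14$, then every item has weight at least $\frac45$ times its size, and $v(Z)\ge\frac45\cdot\frac34>c$. Otherwise $(1+r)(1+r+u)\le\frac87\cdot\frac74=2$. Since $f$ is increasing and subadditive,
\[
v(Z)\ge f(r+u)=f(r)+\frac{u}{(1+r)(1+r+u)}\ge f(r)+\frac u2 .
\]
In addition, $\frac12(v(x)+v(y))\ge\frac{x+y}2-\theta=\frac13-\frac u2$. Thus $\varphi_\NF(v,S)\ge c$ in both cases.
\end{proof}

Theorem~\ref{compute} does not apply to Min-OEBP directly, because a bin can hold arbitrarily many items. The next lemma removes the very small sizes.

\begin{lemma}\label{small}
For Min-OEBP and every integer $n\ge1/\beta$ we have $R_M([\frac1n,\beta])\ge R_M-\frac{80}n$.
\end{lemma}
\begin{proof}
Call an item {\it small} if its size is below $\frac1n$. Take any certificate, and repeat its list so that $n$ divides $N$ and $P$. Let $V$ be the total size of the small items of its instance.

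Suppose that a set in the list has small items of total size $\sigma>0$. Replace them by $\lceil n\sigma\rceil+1$ new items of size $\frac1n$, ranked last. The total size is now at least $1+\frac1n$, so the set stays invalid. Its other items keep their coefficients. For $M\ne\PoC$ we have $\sum_i(1-c_i)=1$, so the small items contributed a size of at least $\sigma-\frac1n$ to the instance, while the new items contribute at most $\sigma+\frac2n$. For $M=\PoC$ these contributions are $\frac\sigma2$ and at most $\frac\sigma2+\frac1n$. The new instance thus consists of the old items that are not small and at most $nV+3N$ new items.

Consider a packing of the old instance into at most $P$ bins. A bin with small items of total size $\tau>0$ has total size below $1+\frac1n$. It stays valid if these items are replaced by $\max\{0,\lfloor n\tau\rfloor-1\}$ new items. This provides places for at least $nV-2P$ new items. At most $2P+3N$ new items remain, and we pack $n$ of them into each additional bin.

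We obtain a certificate over $[\frac1n,\beta]$ with $N$ sets and $P+\frac{2P+3N}n$ bins. Let $R'=R_M([\frac1n,\beta])$. By Theorem~\ref{main} and $R_M\ge1$,
\[
\frac1{R'}\le\Bigl(1+\frac2n\Bigr)\frac1{R_M}+\frac3n\le\frac1{R_M}+\frac5n .
\]
Since $R'\le R_M\le4$, the claim follows.
\end{proof}

A valid set with sizes in $[\frac1n,\beta]$ has at most $n$ items. Lemma~\ref{small} and Theorem~\ref{compute} therefore give our last result.

\begin{theorem}
There is an algorithm that, given rational numbers $0<\beta\le1$ and $\eps>0$, computes $R_\FF=R_\BF$, $R_\AF$, $R_\NF$ and $R_\PoC$ for Min-OEBP with the parameter $\beta$ within $\eps$.
\end{theorem}

\section{Conclusion}

In every ordered variant, the worst orders for FF and BF are described by the same covering problem, up to one bin. The ratios of FF, BF, the worst AF algorithm and NF, and the price of clustering, are the values of four closely related linear programs. Our results do not cover First Fit Decreasing, and it would be interesting to find a similar description of its ratio. They also do not determine the absolute ratios of the algorithms, because of the additive bin in Theorem~\ref{worst}. For Min-OEBP, we leave open whether the ratios have a closed form for all $\beta$.

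\end{document}
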